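\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newenvironment{pf}[1][Proof]{\par\medskip{\it #1:} }{\hfill$\square$\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hQ}{\hat{Q}}
\newcommand{\hPc}{\hat{P}_{c}}
\newcommand{\hPe}{\hat{P}_{e}}
\newcommand{\Prc}{P_{e}^{\mathrm{rc}}}

\begin{document}
\title{Selection by Correct Decoding\\ at Finite Block Length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For any channel with finite alphabets and any number $M\ge 2$ of messages, we study the iteration which replaces a random-coding distribution by the distribution of the transmitted codeword given correct maximum-likelihood decoding. This is a finite-length analogue of the fixed-rate computation of the correct-decoding exponent. We show that it need not converge. Nevertheless, from any strictly positive start, its long-run geometric mean probability of correct decoding is within a factor $10.4$ of that of the best code, and its long-run mean error probability is within a universal factor of that of the best random-coding distribution. An urn version converges almost surely, to a distribution for which the two factors are $2$ and $4$. These are best possible for every $M$, and we find the exact worst-case curve for the error probability. If the urn accepts a decoded word with probability equal to the difference of the two largest posteriors, it converges to a best random-coding distribution.
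\end{abstract}

\section{Introduction}\label{Intro}

Suppose that a block code of rate $R$ is drawn i.i.d.\ according to $Q$ and is used on a discrete memoryless channel (DMC) $P(y\,|\,x)$. Its average probability of correct decoding has the exponent \cite{TZ}
\begin{equation}\label{eqExp}
E_c(Q,R)=\min_{T(y),\,V(x|y)}\Big\{D(TV\,\|\,QP)+\big|R-D(V\,\|\,Q\,|\,T)\big|^{+}\Big\},
\end{equation}
where $|t|^+=\max\{0,t\}$. The minimum of (\ref{eqExp}) over $Q$ is the optimal exponent $E_c(R)$ of Dueck and K\"orner \cite{DK}.

In \cite{TZ}, Tridenski and Zamir compute $E_c(R)$ by repeatedly replacing $Q$ with the $x$-marginal of the minimizer of (\ref{eqExp}). For long blocks they obtain this marginal as the type of a successfully decoded codeword, so that the decoding itself carries out the computation. In \cite{TSZ}, Tridenski, Somekh-Baruch and Zamir prove that the exponents converge to $E_c(R)$ from every strictly positive $Q_0$. The main step is a form of the five points property of \cite{CT}: for an optimal $Q^*$,
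\begin{equation}\label{eqOld}
E_c(Q_\ell,R)\;\le\;E_c(R)+\big|D(Q^*\|\,Q_\ell)-D(Q^*\|\,Q_{\ell+1})\big|^{+}.
\end{equation}
Related algorithms are compared in \cite{JO}, and a selection rule which imitates the Arimoto algorithm is given in \cite{TZ14}.

In these works the block length tends to infinity before the iteration begins. Here we ask what selection by correct decoding does without this limit. Let $P(y\,|\,x)$ be any channel with finite alphabets ${\cal X}$, ${\cal Y}$, where $x$ now stands for a whole codeword. Draw $M\ge2$ codewords independently from $Q$, and decode by maximum likelihood (ML), breaking ties uniformly. Let $u_x(Q)$ be the probability of correct decoding when the transmitted codeword is $x$ and the other $M-1$ are drawn from $Q$. Put
\[
P_c(Q)=\sum_x Q(x)u_x(Q),\qquad P_e(Q)=1-P_c(Q).
\]
Conditioning the transmitted codeword on correct decoding gives the iteration
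\begin{equation}\label{eqIter}
Q_{\ell+1}(x)=\frac{Q_\ell(x)\,u_x(Q_\ell)}{P_c(Q_\ell)},\qquad \ell=0,1,2,\dots
\end{equation}
Unlike the scheme of \cite{TZ}, it uses a decoder which knows the channel, and it keeps the entire conditional distribution of the codeword. We do not treat the variant which returns to a product distribution after each step. We compare (\ref{eqIter}) with $P_c^*(M)$, the largest average probability of correct decoding of a code with $M$ words, and with $\Prc=\min_Q P_e(Q)$, the error probability of the best random-coding distribution.

It turns out that (\ref{eqIter}) need not be monotone and need not converge. The inequality (\ref{eqOld}), however, has a finite-length counterpart. There is a distribution $\hQ$ such that, for every strictly positive $Q_0$,
\begin{equation}\label{eqNew}
\log\frac1{P_c(Q_\ell)}\;\le\;\log\frac1{P_c^*(M)}+\log2+\frac{\pi^2}{6}+D(\hQ\,\|\,Q_\ell)-D(\hQ\,\|\,Q_{\ell+1}).
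\end{equation}
Thus optimality in the exponent for a DMC is replaced by optimality within a constant factor, on average over the iterations, for every channel. We prove a bound of the same kind for the error probability. It has no counterpart in the iteration of \cite{TZ}, which stands still whenever $I(Q,P)\ge R$.

The distribution $\hQ$ is an equilibrium of the game in which each codeword maximizes its own probability of correct decoding. We show that
\[
P_c(\hQ)\ge\tfrac12P_c^*(M),\qquad P_e(\hQ)\le4\Prc,
\]
that both constants are best possible for every $M$, and we determine the exact worst-case relation between $P_e(\hQ)$ and $\Prc$. Finally, an urn which collects the correctly decoded words converges to an equilibrium, and a change in its acceptance rule makes it attain $\Prc$.

The closest finite-length results concern direct optimization for a known channel. Barman and Fawzi \cite{BF} approximate $P_c^*(M)$ within a factor $1-1/e$ using submodularity. Elkayam and Feder \cite{EF26} show that $P_c(Q)$ is concave and maximize it by first-order methods. Our subject is the selection rule, which in general does not maximize $P_c(Q)$. We also use ideas from game theory. The bound with the factor $2$ is an instance of Vetta's bound for valid utility games \cite{Vetta}. The factor $4$ arises for the same reason as in priority-based routing with linear delays \cite{FOV}. The iteration (\ref{eqIter}) is a discrete replicator equation, and our example of non-convergence realizes its familiar rock-paper-scissors instability \cite{HSig} by a channel.

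Section~\ref{SecProb} introduces the equilibrium, and Section~\ref{SecEq} determines its worst-case performance. Section~\ref{SecIter} treats the iteration (\ref{eqIter}), and Section~\ref{SecUrn} the urn. In Section~\ref{SecDMC} we return to the DMC.

\section{Correct-decoding probability}\label{SecProb}

Logarithms are natural. Let $N\triangleq M-1$, and for $s\in[0,1]$ define
\[
\psi(s)\triangleq1-(1-s)^N,\qquad \Psi(s)\triangleq\int_0^s\psi=s-\frac{1-(1-s)^M}{M}.
\]
The function $\psi$ is strictly increasing and concave, with $\psi(0)=0$ and $\psi(1)=1$. Therefore
\begin{equation}\label{eqConc}
s^2\le s\,\psi(s)\le2\Psi(s).
\end{equation}

Following \cite{EF14}, we break ties by giving each codeword an independent tag $\tau$, uniform on $[0,1]$. Say that $(x',\tau')$ {\em beats} $(x,\tau)$ at $y$ if $P(y|x')>P(y|x)$, or if the likelihoods are equal and $\tau'<\tau$. A tagged word drawn from $Q$ beats $(x,\tau)$ with probability
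\begin{equation}\label{eqG}
G^Q_y(x,\tau)\triangleq(1-\tau)\,Q\{x':P(y|x')>P(y|x)\}+\tau\,Q\{x':P(y|x')\ge P(y|x)\}.
\end{equation}
This expression is linear in $Q$. If $X\sim Q$, then $G^Q_y(X,\tau)$ is uniform on $[0,1]$ for every $y$. Let $\E_x$ denote the expectation over $Y\sim P(\cdot\,|\,x)$ and $\tau$, inside which $G^Q$ stands for $G^Q_Y(x,\tau)$. Then
\begin{equation}\label{eqU}
u_x(Q)=\E_x\big[(1-G^Q)^N\big]=1-\E_x\big[\psi(G^Q)\big].
\end{equation}

Let $A_{y,v}\triangleq\{x:P(y|x)>v\}$, so that
\begin{equation}\label{eqLayer}
P(y|x)=\int_0^1\one\{x\in A_{y,v}\}\,dv.
\end{equation}
For a non-empty $A\subseteq{\cal X}$ define $m(A)\triangleq\sum_y\int_0^1\one\{A_{y,v}=A\}\,dv$, and call $A$ a {\em level set} if $m(A)>0$. All sums over $A$ run over the level sets. If $A=A_{y,v}$, then $G^Q_y(x,\tau)\le Q(A)$ for $x\in A$, and $G^Q_y(x,\tau)\ge Q(A)$ for $x\notin A$. For $X\sim Q$, uniformity gives $\E[\one\{X\in A\}\psi(G^Q_y(X,\tau))]=\Psi(Q(A))$. Hence, by (\ref{eqU}) and (\ref{eqLayer}), any distributions $Q$, $Q'$ satisfy
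\begin{align}
\sum_A m(A)\,Q(A)&=1,\label{eqOne}\\
P_e(Q)&=\sum_A m(A)\,\Psi(Q(A)),\label{eqPe}\\
\sum_xQ'(x)\big(1-u_x(Q)\big)&\le\sum_A m(A)\,Q'(A)\,\psi(Q(A)).\label{eqCross}
\end{align}
The formula (\ref{eqPe}) displays the convexity of $P_e(Q)$ found in \cite{EF26}.

We call $\hQ$ an {\em equilibrium} if
\begin{equation}\label{eqEq}
u_x(\hQ)\le P_c(\hQ)\quad\text{for all }x\in{\cal X}.
\end{equation}
Equality then holds on the support of $\hQ$. An equilibrium exists, since every finite symmetric game has a symmetric mixed Nash equilibrium \cite{Nash}. Define
\[
\Delta(Q,Q')\triangleq\frac12\sum_Am(A)\big[Q(A)-Q'(A)\big]\big[\psi(Q(A))-\psi(Q'(A))\big].
\]
This is non-negative, and is zero exactly when $Q$ and $Q'$ agree on all level sets. The next lemma says that the game is stable in the sense of \cite{HS}.

\medskip
\begin{lemma}\label{lemMono}
{\em For any $Q$ and $Q'$,}
\[
\sum_x\big[Q(x)-Q'(x)\big]\big[u_x(Q)-u_x(Q')\big]\le-\Delta(Q,Q').
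\]
\end{lemma}

\begin{pf}
Let $h=Q-Q'$ and $Q^t=Q'+th$, $t\in[0,1]$. By (\ref{eqU}) and (\ref{eqLayer}),
\[
-\frac{d}{dt}\sum_xh(x)u_x(Q^t)=\sum_y\int_0^1J_{y,v}\,dv,\qquad
J_{y,v}=\sum_{x\in A_{y,v}}h(x)\int_0^1\psi'\big(G_y^{Q^t}(x,\tau)\big)\,G^h_y(x,\tau)\,d\tau .
\]
Fix $y$ and a non-empty $A=A_{y,v}$. Split $A$ into classes $B_1,\dots,B_k$ of equal likelihood, in decreasing order of likelihood. For $z=j-1+\tau$ and $x\in B_j$ put $g(z)=G^{Q^t}_y(x,\tau)$ and $\eta(z)=G^h_y(x,\tau)$. These functions are continuous and piecewise linear on $[0,k]$. Also $g$ is non-decreasing, $g(k)=Q^t(A)$, $\eta(0)=0$, $\eta(k)=h(A)$, and $\eta'=h(B_j)$ on $(j-1,j)$. Integrating by parts and using $\psi''\le0$, we get
\[
J_{y,v}=\int_0^k\psi'(g)\,\eta\eta'\,dz=\frac12\psi'(Q^t(A))\,h(A)^2-\frac12\int_0^k\psi''(g)\,g'\eta^2\,dz\;\ge\;\frac12\psi'(Q^t(A))\,h(A)^2 .
\]
Summation over $y$ and integration over $v$ and $t$ give the lemma.
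\end{pf}

Combining Lemma~\ref{lemMono} with (\ref{eqEq}), we obtain for every equilibrium $\hQ$ and every $Q$
\begin{equation}\label{eqGap}
\sum_x\big[\hQ(x)-Q(x)\big]u_x(Q)\;\ge\;\Delta(Q,\hQ).
\end{equation}
If $Q$ is also an equilibrium, the LHS is non-positive, so $Q$ and $\hQ$ agree on the level sets. Conversely, $u_x(Q)$ and $P_c(Q)$ depend only on the values of $Q$ on the level sets, by (\ref{eqG}), (\ref{eqU}) and (\ref{eqPe}). The equilibria therefore form the polytope $\{Q:\Delta(Q,\hQ)=0\}$, and they share the same values $\hPc\triangleq P_c(\hQ)$ and $\hPe\triangleq P_e(\hQ)$. By (\ref{eqEq}) and (\ref{eqCross}), every $Q$ satisfies
\begin{equation}\label{eqVI}
\hPe\;\le\;\sum_Am(A)\,Q(A)\,\psi(\hQ(A)).
\end{equation}

\section{Performance of the equilibrium for fixed $M$}\label{SecEq}

The function $\Psi(a)/a$ is an increasing bijection from $(0,1]$ onto $(0,1-1/M]$. By (\ref{eqOne}) and (\ref{eqPe}), $P_e(Q)$ is an average of its values, and so lies in the latter interval. We define a continuous curve $\Lambda_M$ parametrically:
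\begin{equation}\label{eqCurve}
\Lambda_M\Big(\frac{\Psi(a)}{a}\Big)\triangleq\frac{\Psi(b(a))}{a},\qquad b(a)\triangleq\frac{\Psi(a)}{\psi(a)},\qquad 0<a\le1 .
\end{equation}
Note that $a/2\le b(a)<a$, by (\ref{eqConc}) and the strict monotonicity of $\psi$.

\medskip
\begin{thm}\label{thmEq}
{\em For every channel, every $M\ge2$ and every $M'\ge2$, the equilibrium with $M$ codewords satisfies}
\begin{align}
\hPc&\;\ge\;\frac{M'}{M+M'}\,P_c^*(M'),\label{eqTwo}\\
\Prc&\;\ge\;\Lambda_M(\hPe)\;\ge\;\hPe/4.\label{eqFour}
\end{align}
{\em For no such $M$, $M'$ can the constants $M'/(M+M')$ and $1/4$ be increased. Moreover, for every $\epsilon\in(0,1-1/M]$ there is a sequence of channels with $\hPe\to\epsilon$ and $\Prc\to\Lambda_M(\epsilon)$.}
\end{thm}
\medskip

For example, $\Lambda_2(\epsilon)=\epsilon/4$. The proof uses the following lemma, according to which the worst case occurs when all the level sets of positive probability are equally probable. Let $\Theta(p)\triangleq\int_0^p\psi^{-1}$.

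\medskip
\begin{lemma}\label{lemExtr}
{\em Let $0<\lambda<1$, and let $a$ satisfy $\Psi(a)/a=\hPe$. Then}
\[
\sum_Am(A)\,\Theta\big(\lambda\psi(\hQ(A))\big)\;\le\;\frac{\Theta(\lambda\psi(a))}{a}.
\]
\end{lemma}

\begin{pf}
With $\gamma=1/N$ we have $\frac{d}{ds}\Theta(\lambda\psi(s))=\kappa(\psi(s))$, where
\[
\kappa(p)=\lambda N\big[1-(1-\lambda p)^{\gamma}\big](1-p)^{1-\gamma}.
\]
The function $\kappa$ is concave on $[0,1]$, because $1-\lambda p\ge1-\lambda$ and, for $p<1$,
\[
\kappa''(p)=-\lambda(1-\gamma)(1-p)^{-1-\gamma}\Big[1-\frac{(1-\lambda)^2}{(1-\lambda p)^{2-\gamma}}\Big]\le0 .
\]
On $[0,1]$ define $f(s)=\sum_{A:\,\hQ(A)>s}m(A)$ and $f_0(s)=\one\{s<a\}/a$. By (\ref{eqOne}) and (\ref{eqPe}),
\begin{equation}\label{eqMom}
\int_0^1(f-f_0)=0,\qquad\int_0^1\psi\cdot(f-f_0)=0,
\end{equation}
and we have to show that $\int_0^1\kappa(\psi)(f-f_0)\le0$.

Since $f$ is non-increasing, there is $s_1\in[0,a]$ such that $f-f_0$ is non-positive on $(s_1,a)$ and non-negative outside $[s_1,a]$. If $s_1=a$, then $f=f_0$ almost everywhere by (\ref{eqMom}). Otherwise let $\bar\kappa$ be the affine function which agrees with $\kappa$ at $\psi(s_1)$ and $\psi(a)$. By concavity, $\kappa(\psi)-\bar\kappa(\psi)$ is non-negative on $[s_1,a]$ and non-positive outside it. Hence
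\[
\int_0^1\kappa(\psi)(f-f_0)\le\int_0^1\bar\kappa(\psi)(f-f_0)=0,
\]
where the equality follows from (\ref{eqMom}).
\end{pf}

\begin{pf}[Proof of Theorem~\ref{thmEq}]
Let $x_1,\dots,x_{M'}$ be an optimal code, and $Q$ its empirical distribution. By (\ref{eqLayer}),
\[
M'P_c^*(M')=\sum_y\max_iP(y|x_i)=\sum_{A:\,Q(A)>0}m(A).
\]
If $Q(A)>0$, then $M'Q(A)\ge1$. Therefore, for all $A$,
\[
\one\{Q(A)>0\}\le\big[1-(1-\hQ(A))^M\big]+M'Q(A)\big(1-\hQ(A)\big)^N.
\]
Multiply by $m(A)$ and sum. The first term on the RHS gives $M\hPc$, by (\ref{eqOne}) and (\ref{eqPe}). The second gives at most $M'\hPc$, by (\ref{eqOne}) and (\ref{eqVI}). This proves (\ref{eqTwo}).

Next let $Q$ be arbitrary, let $a$ be as in Lemma~\ref{lemExtr}, and put $b=b(a)$ and $\lambda=\psi(b)/\psi(a)\in(0,1)$. Young's inequality states that $sp\le\Psi(s)+\Theta(p)$, with equality for $p=\psi(s)$. Together with (\ref{eqVI}) and Lemma~\ref{lemExtr} it gives
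\[
\lambda\hPe\le\sum_Am(A)\,Q(A)\,\lambda\psi(\hQ(A))\le P_e(Q)+\frac{\Theta(\psi(b))}{a}.
\]
The LHS equals $b\psi(b)/a=[\Psi(b)+\Theta(\psi(b))]/a$. Hence $P_e(Q)\ge\Psi(b)/a=\Lambda_M(\hPe)$. Since $\psi(s/2)\ge\psi(s)/2$, we also have $\Psi(b)\ge\Psi(a/2)\ge\Psi(a)/4$. This proves (\ref{eqFour}).

For sharpness, fix $a\in(0,1]$. For a large integer $K$ put
\[
a_K=\lceil aK\rceil/K,\qquad b_K=\big(\lfloor Kb(a_K)\rfloor+1\big)/K,
\]
so that $b(a_K)<b_K\le a_K$. The channel has two inputs $i$ and $i'$ for each $i\in\mathbb{Z}_K$. Its outputs are the elements of $\mathbb{Z}_K$ and one private output for each $i'$. The input $i$ produces a uniform output in the cyclic interval $\{i,\dots,i+Ka_K-1\}$. The input $i'$ spreads a total probability $b(a_K)/a_K$ uniformly over $\{i,\dots,i+Kb_K-1\}$, and puts the rest on its private output. Its likelihoods in $\mathbb{Z}_K$ are thus strictly less than $1/(Ka_K)$.

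Let $\hQ$ be uniform on the unprimed inputs. Against $\hQ$, an unprimed input always ties with a set of probability $a_K$, and has error probability $\Psi(a_K)/a_K$. A primed input wins at its private output, and at its other outputs is beaten by a set of probability $a_K$. Its error probability is $b(a_K)\psi(a_K)/a_K$, which is the same number. So $\hQ$ is an equilibrium, and $\hPe\to\Psi(a)/a$ as $K\to\infty$. The uniform distribution on the primed inputs has error probability
\[
\frac{b(a_K)}{a_K}\cdot\frac{\Psi(b_K)}{b_K}+\Big(1-\frac{b(a_K)}{a_K}\Big)K\Psi(1/K)\;\longrightarrow\;\frac{\Psi(b(a))}{a}.
\]
With (\ref{eqFour}), this shows that $\Prc\to\Lambda_M(\Psi(a)/a)$. As $a\to0$ we have $\Psi(a)\sim Na^2/2$ and $b(a)\sim a/2$. Hence $\Lambda_M(\epsilon)/\epsilon\to1/4$ as $\epsilon\to0$, and the constant $1/4$ cannot be increased.

Finally take $a=1$. Then $\hPc=1/M$, each private output has likelihood $1/M$, and $b_K>1/2$. Choose $M'$ distinct primed inputs, including $0'$ and $\lfloor K/2\rfloor'$, whose intervals cover $\mathbb{Z}_K$. This code is decoded correctly with probability
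\[
\frac1{M'}\Big(\frac{M'}{M}+\frac{b(1)}{b_K}\Big)\;\longrightarrow\;\frac{M+M'}{M'}\,\hPc ,
\]
so the constant in (\ref{eqTwo}) cannot be increased.
\end{pf}

\section{Performance of the iteration for fixed $M$}\label{SecIter}

Since $u_x(Q)\ge Q(x)^N/M$, the iteration (\ref{eqIter}) is well defined and preserves the support of $Q_0$. We first show that it can fail to converge.

\medskip
\begin{prop}\label{propCycle}
{\em Let $M=2$, ${\cal X}={\cal Y}=\mathbb{Z}_3$, and $P(x+j\,|\,x)=(21-j)/60$ for $j=0,1,2$. If $Q_0$ is strictly positive and not uniform, then the sequence (\ref{eqIter}) has no limit.}
\end{prop}

\begin{pf}
Let $U$ be the uniform distribution. Comparing the likelihoods, we find
\[
u_x(Q)=\frac{30Q(x)+21Q(x+1)+41Q(x+2)}{60},\qquad P_c(Q)=\frac{23}{45}-\frac{\|Q-U\|_2^2}{60}.
\]
Thus $U$ is an equilibrium. It is the only one, because the singletons are level sets. A limit of $Q_\ell$ must satisfy (\ref{eqEq}), since otherwise some $Q_\ell(x)$ would eventually grow geometrically. So the only possible limit is $U$.

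The derivative of the map (\ref{eqIter}) at $U$ sends a vector $h$ with zero sum to the vector
\[
h(x)+\frac{30h(x)+21h(x+1)+41h(x+2)}{92}.
\]
This is a circulant map, with eigenvalues $(91\pm10\sqrt3\,i)/92$ on the zero-sum plane. It multiplies the length of every $h$ by $\sqrt{8581/8464}>1$. Hence each step taken from a point close to $U$, other than $U$, increases the distance from $U$. Convergence would therefore require $Q_\ell=U$ for some $\ell$. But let $Q$ be positive and not uniform, with its maximum at $x$ and its minimum at $x'$. Then $Q(x)u_x(Q)>\frac{92}{60}Q(x)Q(x')>Q(x')u_{x'}(Q)$, and the next iterate is not uniform either.
\end{pf}

In this example $P_c(Q_\ell)$ decreases at every step taken near the optimum. Our main result is that on average such behavior costs at most a constant factor.

\medskip
\begin{thm}\label{thmIter}
{\em For any channel and any $M\ge2$, let $\hQ$ be an equilibrium, and let $\{Q_\ell\}$ be produced by (\ref{eqIter}) with $D(\hQ\,\|\,Q_0)<\infty$. Then for every $L\ge1$}
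\begin{align}
\frac1L\sum_{\ell=0}^{L-1}\log\frac1{P_c(Q_\ell)}&\;\le\;\log\frac1{\hPc}+\frac{\pi^2}6+\frac{D(\hQ\,\|\,Q_0)}{L},\label{eqMainC}\\
\frac1L\sum_{\ell=0}^{L-1}P_e(Q_\ell)&\;\le\;250\,\hPe+\frac{2D(\hQ\,\|\,Q_0)}{L}.\label{eqMainE}
\end{align}
\end{thm}
\medskip

Since $2e^{\pi^2/6}<10.4$, Theorems~\ref{thmEq} and~\ref{thmIter} give for every strictly positive $Q_0$
\begin{equation}\label{eqLong}
\liminf_{L\to\infty}\Big(\prod_{\ell<L}P_c(Q_\ell)\Big)^{1/L}\ge\frac{P_c^*(M)}{10.4},\qquad
\limsup_{L\to\infty}\frac1L\sum_{\ell<L}P_e(Q_\ell)\le1000\,\Prc .
\end{equation}
By convexity of $P_e$, the right-hand sides of (\ref{eqMainC}) and (\ref{eqMainE}) also bound $-\log P_c(\bar Q_L)$ and $P_e(\bar Q_L)$ for the single distribution $\bar Q_L\triangleq\frac1L\sum_{\ell<L}Q_\ell$. We do not claim that the constants in Theorem~\ref{thmIter} are sharp. The term $\pi^2/6$ cannot be replaced by zero, however, since that would force $Q_\ell\to U$ in Proposition~\ref{propCycle}.

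We use two lemmas. The first takes the place of the five points property. The inequality (\ref{eqGap}) bounds the arithmetic mean of $u_x(Q)$ under $\hQ$, whereas the iteration requires a bound on the geometric mean. The idea is that a word which beats many words of $\hQ$ where they usually win would itself violate (\ref{eqEq}).

\medskip
\begin{lemma}\label{lemFive}
{\em Let $B$ be a subset of the support of an equilibrium $\hQ$, and let $\beta=\hQ(B)$. Then for every $Q$}
\[
\sum_{x\in B}\hQ(x)\log\frac{\hPc}{u_x(Q)}\;\le\;\min\Big\{\frac{\pi^2}{6},\;2\sqrt{N\beta}\Big\}.
\]
\end{lemma}

\begin{pf}
Let $F_y(x,\tau)=1-G^{\hQ}_y(x,\tau)$. For $x$ in the support of $\hQ$ we have $\E_x[F^N]=\hPc$. Define $r_x=\E_x[F^N(1-G^Q)]/\hPc$. Using $F\le1$, and then Jensen's inequality with the density $F^N/\hPc$, we obtain
\begin{equation}\label{eqR}
u_x(Q)\ge\E_x\big[F^N(1-G^Q)^N\big]\ge\hPc\,r_x^N .
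\end{equation}

Let $(X,\tau)$ and $(X',\tau')$ be independent tagged words drawn from $\hQ$ and $Q$, respectively. Let ${\cal B}_y$ be the event that $X\in B$ and $(X',\tau')$ beats $(X,\tau)$ at $y$. On this event $P(y|X)\le P(y|X')$, so
\begin{equation}\label{eqSwap}
\hPc\sum_{x\in B}\hQ(x)(1-r_x)=\sum_y\E\big[P(y|X)F_y(X,\tau)^N\one_{{\cal B}_y}\big]\le\sum_y\E\big[P(y|X')F_y(X,\tau)^N\one_{{\cal B}_y}\big].
\end{equation}
Fix $y$, condition on $(X',\tau')$, and write $\phi=F_y(X',\tau')$. The variable $F_y(X,\tau)$ is uniform on $[0,1]$. The event ${\cal B}_y$ has conditional probability at most $\beta$, and implies $F_y(X,\tau)\le\phi$. Consequently
\[
\E\big[F_y(X,\tau)^N\one_{{\cal B}_y}\,\big|\,X',\tau'\big]\le\int_0^\beta\big(|\phi-s|^+\big)^Nds\le\phi^N\int_0^\beta(1-s)^Nds=\phi^N\big[\beta-\Psi(\beta)\big].
\]
The RHS of (\ref{eqSwap}) is therefore at most $[\beta-\Psi(\beta)]\sum_{x'}Q(x')u_{x'}(\hQ)$. By (\ref{eqEq}) the last sum is at most $\hPc$. We conclude that
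\begin{equation}\label{eqMaj}
\sum_{x\in B}\hQ(x)\,r_x\;\ge\;\Psi(\hQ(B)).
\end{equation}
This holds for every subset of the support, and in particular all $r_x$ are positive.

Arrange the elements of $B$ in non-decreasing order of $r_x$. Let $r(s)$ be the step function on $[0,\beta]$ which takes the values $r_x$ on consecutive intervals of lengths $\hQ(x)$. By (\ref{eqMaj}), $\int_0^{s}(\psi-r)\le0$ at every endpoint $s$ of these intervals. The function $1/r$ is positive and non-increasing, so it is a non-negative combination of the indicators of the corresponding intervals $[0,s]$. Hence
\[
\int_0^\beta\log\frac{\psi}{r}\;\le\;\int_0^\beta\frac{\psi-r}{r}\;\le\;0 .
\]
Together with (\ref{eqR}) and $\psi(s)\ge1-e^{-Ns}$, this gives
\[
\sum_{x\in B}\hQ(x)\log\frac{\hPc}{u_x(Q)}\le N\int_0^\beta\log\frac1r\le N\int_0^\beta\log\frac1\psi\le\int_0^{N\beta}\log\frac1{1-e^{-z}}\,dz .
\]
Over $(0,\infty)$ the last integrand has the integral $\sum_{k\ge1}k^{-2}=\pi^2/6$. It is also at most $\log(1+1/z)\le z^{-1/2}$, which gives the second bound.
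\end{pf}

\begin{lemma}\label{lemSmall}
{\em If $\hPe\le1/18$, then for every equilibrium $\hQ$ and every $Q$}
\[
\sum_x\hQ(x)\log\frac1{u_x(Q)}\;\le\;125\,\hPe+\frac12P_e(Q).
\]
\end{lemma}

\begin{pf}
Write $\epsilon=\hPe$, $p=P_e(Q)$ and $c_x=1-u_x(Q)$. Throughout, $x$ ranges over the support of $\hQ$. For $s,t\in[0,1]$ we have
\[
s\psi(t)\le s\psi(s)+\sqrt{s\psi(s)\,t\psi(t)}\,.
\]
For $t\le s$ this follows from monotonicity, and for $t>s$ from $s\psi(t)\le t\psi(s)$. By (\ref{eqCross}), (\ref{eqConc}), (\ref{eqPe}) and the Cauchy--Schwarz inequality,
\begin{equation}\label{eqC}
\sum_x\hQ(x)\,c_x\le2\epsilon+2\sqrt{\epsilon p}.
\end{equation}

Define $\alpha$ by $\psi(\alpha)=2\epsilon$. Then $N\alpha\le-\log(1-2\epsilon)\le9\epsilon/4$. Since $\E_x[\psi(G^{\hQ})]=\epsilon$, Markov's inequality shows that the event $\{G^{\hQ}\le\alpha\}$ has probability at least $1/2$ given $x$. Put $g_x=\E_x[G^Q\,|\,G^{\hQ}\le\alpha]$. By Jensen's inequality,
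\begin{equation}\label{eqHalf}
u_x(Q)\ge\tfrac12(1-g_x)^N .
\end{equation}
For $j=1,2$ we also have
\[
\sum_x\hQ(x)\,g_x^j\le2\sum_x\hQ(x)\,\E_x\big[(G^Q)^j\,\one\{G^{\hQ}\le\alpha\}\big]\le2\alpha\sum_Am(A)\,Q(A)^j .
\]
The second step uses (\ref{eqLayer}), the bound $G^Q_y\le Q(A_{y,v})$ on $A_{y,v}$, and the uniformity of $G^{\hQ}_y$ under $\hQ$. By (\ref{eqOne}) and (\ref{eqConc}), the RHS is $2\alpha$ for $j=1$ and at most $4\alpha p$ for $j=2$. For the set $B=\{x:g_x>1/2\}$ it follows that
\begin{equation}\label{eqB}
N\sum_x\hQ(x)\,g_x\le\frac{9\epsilon}2,\qquad N\hQ(B)\le16N\alpha p\le36\,\epsilon p .
\end{equation}

Recall that $-\log(1-z)\le3z/2$ on $[0,1/2]$. For $x\notin B$ this gives $-\log u_x(Q)\le\frac32(c_x+Ng_x)$. Indeed, if $c_x\le1/2$, the bound is immediate. If $c_x>1/2$, it follows from (\ref{eqHalf}), because then $\log2\le\frac32c_x$. By (\ref{eqC}) and (\ref{eqB}),
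\[
\sum_{x\notin B}\hQ(x)\log\frac1{u_x(Q)}\le\frac{39}{4}\epsilon+3\sqrt{\epsilon p}.
\]
By Lemma~\ref{lemFive} and (\ref{eqB}),
\[
\sum_{x\in B}\hQ(x)\log\frac1{u_x(Q)}\le\log\frac1{1-\epsilon}+12\sqrt{\epsilon p}\le\frac54\epsilon+12\sqrt{\epsilon p}.
\]
The total is at most $11\epsilon+15\sqrt{\epsilon p}$, and $15\sqrt{\epsilon p}\le(225\epsilon+p)/2$.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{thmIter}]
Let $D_\ell=D(\hQ\,\|\,Q_\ell)$, which is finite and non-negative for all $\ell$. By (\ref{eqIter}),
\begin{equation}\label{eqStep}
\log\frac1{P_c(Q_\ell)}=\sum_x\hQ(x)\log\frac1{u_x(Q_\ell)}+D_\ell-D_{\ell+1}.
\end{equation}
Lemma~\ref{lemFive}, with $B$ equal to the support of $\hQ$, bounds the sum by $\log(1/\hPc)+\pi^2/6$. With (\ref{eqTwo}) for $M'=M$ this gives (\ref{eqNew}), and summation over $\ell$ gives (\ref{eqMainC}).

If $\hPe>1/18$, then (\ref{eqMainE}) is trivial. Otherwise we apply Lemma~\ref{lemSmall} to (\ref{eqStep}), whose LHS is at least $P_e(Q_\ell)$, and obtain
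\[
\tfrac12P_e(Q_\ell)\le125\,\hPe+D_\ell-D_{\ell+1}.
\]
Summation over $\ell$ gives (\ref{eqMainE}).
\end{pf}

\section{Convergence of the selection by an urn}\label{SecUrn}

In this section the distribution is updated by one decoded word at a time. An urn initially holds at least one copy of every $x\in{\cal X}$. In each round, $M$ codewords are drawn from it with replacement, a uniformly chosen one is transmitted, and the output is decoded by ML. Let $\pi_1\ge\pi_2$ be the two largest posterior probabilities of the $M$ messages. A copy of the decoded word is added to the urn
\begin{itemize}
\item with probability $\pi_1$, under the {\em correct-decoding rule};
\item with probability $\pi_1-\pi_2$, under the {\em margin rule}.
\end{itemize}
Since $\pi_1$ is the conditional probability that the decoding is correct, the first rule produces the same urn process as adding the transmitted word whenever it is correctly decoded.

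\medskip
\begin{thm}\label{thmUrn}
{\em For any channel and any $M\ge2$, the empirical distribution of the urn converges almost surely. Under the correct-decoding rule its limit is an equilibrium. Under the margin rule its limit is a minimizer of $P_e(Q)$.}
\end{thm}
\medskip

The margin rule credits the winner only with its advantage over the runner-up, as in a second-price auction \cite{Vickrey}. A fixed threshold on the difference of the two best decoding metrics is used in \cite{TZ}. For the general relation between urns and replicator equations see \cite{BST}. Here the following lemma suffices. Its proof is a discrete form of the usual argument with the divergence as a Lyapunov function \cite{HS}.

\medskip
\begin{lemma}\label{lemUrn}
{\em Suppose that an urn with empirical distribution $Q$ receives in the next round the word $x$ with probability $Q(x)w_x(Q)$, and otherwise nothing, where $\bar w(Q)\triangleq\sum_xQ(x)w_x(Q)\in(0,1]$ for strictly positive $Q$. Let $\delta\ge0$ be a continuous function on the simplex with a non-empty zero set ${\cal S}$, and suppose that}
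\begin{equation}\label{eqDrift}
\sum_x\big[Q^*(x)-Q(x)\big]w_x(Q)\ge\delta(Q)\quad\text{\em for all $Q$ and all $Q^*\in{\cal S}$.}
\end{equation}
{\em If the urn initially contains every $x$, then its empirical distribution converges almost surely to a point of ${\cal S}$.}
\end{lemma}

\begin{pf}
Since $\bar w>0$, the urn almost surely grows without bound. Observe it when its size becomes $k$. Let $k_x$ be the number of copies of $x$, and let $Q_k(x)=k_x/k$. For $Q^*\in{\cal S}$ define
\[
Z_k(Q^*)=\sum_xQ^*(x)\sum_{j=k_x}^{k-1}\frac1j\;\ge\;0 .
\]
The next word added is $x$ with probability $Q_k(x)w_x(Q_k)/\bar w(Q_k)$, and in that case $Z_k$ changes by $1/k-Q^*(x)/k_x$. By (\ref{eqDrift}), the conditional expectation of the change is
\[
\frac1k\Big(1-\frac{\sum_xQ^*(x)w_x(Q_k)}{\bar w(Q_k)}\Big)\le-\frac{\delta(Q_k)}{k}.
\]
Thus $Z_k(Q^*)$ is a non-negative supermartingale. Almost surely it converges, and $\sum_k\delta(Q_k)/k<\infty$. Since $Z_k$ is linear in $Q^*$, and finitely many points of ${\cal S}$ span its linear hull, almost surely the convergence holds for all $Q^*\in{\cal S}$ simultaneously.

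On this event $\liminf_k\delta(Q_k)=0$, so a subsequence of $Q_k$ tends to some $Q_\infty\in{\cal S}$. Comparing the harmonic sums with integrals, and writing $H$ for the entropy, we get
\[
0\le Z_k(Q_\infty)-H(Q_\infty)-D(Q_\infty\|\,Q_k)\le\sum_x\frac{Q_\infty(x)}{k_x}.
\]
Hence $Z_k(Q_\infty)\to H(Q_\infty)$ along the subsequence, and therefore along the whole sequence. The left inequality now gives $D(Q_\infty\|\,Q_k)\to0$.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{thmUrn}]
Under the correct-decoding rule $w_x=u_x$. By (\ref{eqGap}), Lemma~\ref{lemUrn} applies with $\delta(Q)=\Delta(Q,\hQ)$, which does not depend on the choice of the equilibrium $\hQ$.

The margin rule is equivalent to adding a correctly decoded word with probability $1-\pi_2/\pi_1$. With $X_2,\dots,X_M$ drawn independently from $Q$, this gives
\[
w_x(Q)=\sum_y\E\,\Big|P(y|x)-\max_{i\ge2}P(y|X_i)\Big|^+=\sum_{A\ni x}m(A)\big(1-Q(A)\big)^N .
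\]
If ${\cal X}$ is the only level set, then the urn never changes, and by (\ref{eqPe}) every $Q$ minimizes $P_e$. Otherwise $\bar w(Q)>0$ for strictly positive $Q$. For a minimizer $Q^*$, (\ref{eqOne}) and the convexity of $\Psi$ give
\[
\sum_x\big[Q^*(x)-Q(x)\big]w_x(Q)=\sum_Am(A)\big[Q(A)-Q^*(A)\big]\psi(Q(A))\ge P_e(Q)-\Prc .
\]
So Lemma~\ref{lemUrn} applies with $\delta(Q)=P_e(Q)-\Prc$.
\end{pf}

\section{Memoryless channels for fixed $R$}\label{SecDMC}

We now apply the results to $n$ uses of a DMC with input alphabet ${\cal A}$. Thus ${\cal X}={\cal A}^n$ and $M=\lceil e^{nR}\rceil$ with $R>0$. We use two known facts: $-\frac1n\log P_c^*(M)\to E_c(R)$ \cite{DK}, and $\Prc\le e^{-nE_r(R)}$, where $E_r(R)$ is the random-coding error exponent \cite[Sec.~5.6]{Gallager}.

Suppose first that $Q_0=q^n$ with a strictly positive $q$. Then $D(\hQ\,\|\,Q_0)\le-n\log\min_a q(a)$. By (\ref{eqMainC}), (\ref{eqTwo}) and $P_c(Q)\le P_c^*(M)$, for any sequence $L_n\to\infty$ we have
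\[
\frac1{L_n}\sum_{\ell<L_n}\frac1n\log\frac1{P_c(Q_\ell)}\;\longrightarrow\;E_c(R)\qquad(n\to\infty).
\]
This is the analogue of the convergence theorem of \cite{TSZ}, with the block length and the number of iterations growing together at arbitrary relative speeds.

Suppose next that $Q_0$ gives equal probability to all type classes and is uniform inside each of them. By symmetry every $Q_\ell$ is uniform inside the type classes, so (\ref{eqIter}) acts on at most $(n+1)^{|{\cal A}|}$ weights. Since the equilibria form a convex set, averaging over the permutations of the coordinates gives an equilibrium $\hQ$ of the same form, for which $D(\hQ\,\|\,Q_0)\le|{\cal A}|\log(n+1)$. Hence, for every $n$ and every $L\ge|{\cal A}|\log(n+1)$,
\[
P_c(\bar Q_L)\;\ge\;\frac{P_c^*(M)}{2e^{1+\pi^2/6}}\;\ge\;\frac{P_c^*(M)}{29}.
\]

Finally, let $R$ be below capacity. By (\ref{eqLong}), the long-run mean error probability of (\ref{eqIter}) from any strictly positive start is at most $1000\,e^{-nE_r(R)}$. By Theorems~\ref{thmEq} and~\ref{thmUrn}, the limit of the urn under the correct-decoding rule has error probability at most $4e^{-nE_r(R)}$. The same selection rule therefore attains $E_c(R)$ above capacity and, in the long run, $E_r(R)$ below it.

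\end{document}
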